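# Distributed PageRank Computation with Error Superexponentially Small in the Number of Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** PageRank can be computed by the web pages themselves, each sending values only over its outgoing links. In the synchronous and uniform gossip algorithms of Suzuki and Ishii, the states increase monotonically to PageRank and the error decays exponentially. Accuracy $\varepsilon$ costs on the order of $T=\lceil m^{-1}\ln(1/\varepsilon)\rceil$ messages per link, where $m$ is the teleportation probability. We show that on every directed graph with $n$ pages, $T^{1/2+o(1)}\log^4 n$ messages per link suffice, in expectation and averaged over the links. The states remain monotone, the accuracy holds in every run, and no message travels against a link. The algorithm updates overlapping groups of pages, and the bound includes the cost of forming the groups. A message carries at most one real number. We assume that the pages have distinct indices, know $n$, and share a clock during clustering. Local memory, local computation and running time are not charged. For fixed $m$, the exponent $1/2$ is optimal among group-update schemes that collect the data of each group at one page.

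## I. Introduction

PageRank ranks the pages of the web using only the hyperlinks among them. Since the link data are large and scattered, it is natural to let each page compute its own value by communicating with its neighbors. The amount of communication is then a basic measure of efficiency.

Ishii and Tempo [15] gave gossip algorithms for this problem based on time averaging. Exponential convergence was later obtained in [10], [21], using incoming links or two-way exchanges. Our starting point is the work of Suzuki and Ishii [20]. Their Theorems 1 and 2 give exponential convergence from below with transmissions over outgoing links only. Their Proposition 2 extends this to updates by disjoint groups of pages, without quantifying the gain from grouping. The page update in [20] is of the residual-pushing type also found in [2], and schedules for such updates are studied in [3], [4], [14].

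To our knowledge, every earlier bound that holds on all graphs either grows at least linearly in $\log(1/\varepsilon)$, or costs a power of $n$ or of the diameter per link. Monte Carlo methods [11] require a number of walks polynomial in $1/\varepsilon$. Finite-time methods based on minimal polynomials [19] may take order $n$ iterations. The centralized directed solvers of [8] and the accelerated methods for undirected graphs in [9], [22] address a different question, the dependence on $m$.

In this paper, we show that exponential decay is not the limit. For every $T$, our algorithm is entrywise at least as accurate as $T$ steps of the synchronous algorithm of [20]. Its expected number of messages per link is
$$
O\big(\sqrt T\;2^{\sqrt{2\log T}}\log^4 n\big) \tag{1}
$$
instead of $T$. Thus an expected budget of $k$ messages per link gives error $\exp\{-m(k/\log^4 n)^{2-o(1)}\}$ instead of about $e^{-mk}$. The bound (1) is $o(T)$ when $T\ge\log^9 n$ and $T\to\infty$. This includes high-accuracy computation with fixed $m$, such as $m=0.15$. The price is additional memory and computation at the pages that lead the groups.

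The approach has three parts.

First, we order overlapping groups so that one sweep through them does the work of about $\sqrt T$ synchronous steps. Overlapping block updates are the multiplicative Schwarz method [6], and Leiserson, Rao, and Toledo [16] used overlapping neighborhoods to save data movement in linear relaxation. The ordering we need is a variant of the *path cover* of Haeupler, Jiang, and Saranurak [13], introduced for centralized shortest-path computation. We borrow their idea of ordering balls that overlap in a fringe.

Second, we construct such a cover over one-way links. This is the main technical step. The construction in [13] searches backward and compares the sizes of balls, whereas a page in our model may never hear from the pages it reaches. We use geometric radii as in [5], [17] and a random-pivot argument in the spirit of [12]. The new device is an independent trial clustering that supplies return paths.

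Third, we perform the exact update of a group with far fewer messages than moving all its states to one page would take. This combines directed ball growing [18], [7] with the classical low-rank correction of a block triangular system.

Section II describes the problem and the group updates. Section III develops the clustering, and Section IV gives the algorithm and the main theorem. Section V presents an example with a lower bound, and Section VI concludes. Two technical proofs are in the Appendix.

*Notation:* Vector inequalities are entrywise, $e_i$ is the $i$th unit vector, and $\log$ has base 2. Constants in $O(\cdot)$ are absolute. For a set $S$ of pages, $z_S$ and $Q_{SS}$ are the corresponding subvector and submatrix. The length of a shortest directed path from $u$ to $v$ inside $S$ is $d_S(u,v)$, possibly infinite. The sum of the out-degrees of the pages in $S$ is $\operatorname{vol}(S)$.

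## II. PageRank and Updates by Groups

### A. The PageRank Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, in which every page has an outgoing link. Let $A$ be column stochastic, with $a_{ij}>0$ exactly when $(j,i)\in\mathcal E$. Take $m\in(0,1)$ and $b\ge0$ with $\|b\|_1=m$, and put $Q=(q_{ij})=(1-m)A$. The PageRank vector is
$$
x^*=Qx^*+b=\sum_{s=0}^\infty Q^sb .
$$
In [20], the nonzero entries of each column of $A$ are equal and $b_i=m/n$. We allow arbitrary real weights.

The algorithms of [20] start from $x=z=b$. An updating page $j$ gives up its value $z_j$, and each out-neighbor $i$ adds $q_{ij}z_j$ to both $x_i$ and $z_i$. This preserves $x^*-x=Q(I-Q)^{-1}z$ and lowers $\|z\|_1$ by $mz_j$. Hence $T$ synchronous steps use $T|\mathcal E|$ messages and leave the $\ell_1$ error $(1-m)^{T+1}$. Likewise, $k$ uniform gossip steps use $k|\mathcal E|/n$ messages and leave the error $(1-m)(1-m/n)^k$, both in expectation.

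### B. Communication Model

Page $j$ initially knows its index, its outgoing links and their weights, $b_j$, and the numbers $n,m,T$. Messages are delivered reliably and only in the direction of a link. Several may cross a link in one time step, and each is counted. Relaying over $\ell$ links counts as $\ell$ messages.

A message contains at most one real number and a bounded number of page indices and counters. In our algorithm, the real number is either an entry of $Q$ or a nonnegative linear combination of entries of $z$. We never encode several numbers in the digits of one.

The preparation stage is synchronous. As in the gossip algorithm of [20], a uniformly random page can be activated at a given time. Local memory and arithmetic are not charged.

### C. Overlapping Groups

The *update of a group* $C\subset\mathcal V$ is that of [20, Algorithm 4]. With $y_C=(I-Q_{CC})^{-1}z_C$ and $y=0$ outside $C$, it sets
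$$
x\leftarrow x+Qy,\qquad z\leftarrow z-y+Qy. \tag{2}
$$
The new $z$ is zero on $C$ and equals $z+Qy$ elsewhere. Once every $j\in C$ knows $y_j$, the update takes $\operatorname{vol}(C)$ messages.

We say that a sequence $(C_1,\dots,C_N)$ of sets *$R$-covers* a set $P$ if every walk $v_0,\dots,v_\ell$ inside $P$ with $\ell\le R$ admits indices
$$
h_0\le h_1\le\dots\le h_\ell\quad\text{with } v_s\in C_{h_s}.
$$
Walks may repeat pages. This property is preserved when a term $C_h$ is replaced by a sequence that $R$-covers $C_h$, because the positions with $h_s=h$ form a walk inside $C_h$. A *sweep* updates $C_1,\dots,C_N$ in order.

Let $(X_s)$ be the Markov chain with initial law $b/m$ that moves from $j$ to $i$ with probability $a_{ij}$. For a fixed sequence of group updates, define a stopping time $\tau$ as follows. Initially $\tau=0$, and the update of $C$ replaces $\tau$ by $\inf\{s\ge\tau:X_s\notin C\}$, which may be infinite.

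**Lemma 1.** Starting from $x=z=b$, after any sequence of group updates,
$$
x=m\,\mathbb E\sum_{s=0}^{\tau}(1-m)^se_{X_s},\qquad z=m\,\mathbb E\big[(1-m)^\tau e_{X_\tau}\big], \tag{3}
$$
where the last bracket is zero if $\tau=\infty$. In particular, $x$ is nondecreasing and $x\le x^*$. After $k$ sweeps through an $R$-cover of $\mathcal V$, we have $x\ge\sum_{s=0}^{kR}Q^sb$.

*Proof:* Formula (3) holds initially. Suppose that the update of $C$ changes $\tau$ to $\tau'$. The strong Markov property and $y_C=\sum_{r\ge0}Q_{CC}^rz_C$ give
$$
y=m\,\mathbb E\sum_{\tau\le s<\tau'}(1-m)^se_{X_s}.
$$
The event $\{\tau\le s<\tau'\}$ is determined by $X_0,\dots,X_s$. Hence $Qy$ is the same expression with the summand $(1-m)^{s+1}e_{X_{s+1}}$. Substitution in (2) gives (3) for $\tau'$.

Suppose that a sweep starts with $\tau=\tau_0<\infty$. Take indices $h_0\le\dots\le h_R$ for the walk $X_{\tau_0},\dots,X_{\tau_0+R}$. We claim that $\tau>\tau_0+s$ just after the update of $C_{h_s}$. By induction, $\tau\ge\tau_0+s$ at that point, and equality is excluded because $X_{\tau_0+s}\in C_{h_s}$. So each sweep increases $\tau$ by at least $R$. Since $Q^sb=m(1-m)^s\mathbb Ee_{X_s}$, the last assertion follows. ∎

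## III. Web Clustering over Outgoing Links

We now construct an $R$-cover in which each group can communicate with a leader over short paths. Fix an integer $R\ge1$ and set
$$
\gamma=\frac1{100\log n},\qquad \beta=\frac\gamma R,\qquad 
\bar\rho=\Big\lceil\frac1\beta\ln\frac{22n}\gamma\Big\rceil,\qquad D=\bar\rho+R .
$$
Then $D=O(R\log^2n)$. A *radius* is a random integer $\rho\in[0,\bar\rho]$ with $\operatorname{Prob}\{\rho\ge j\}=(1-\beta)^j$ for $0\le j\le\bar\rho$.

### A. Randomized Splitting

**Algorithm 1 (Splitting a set $P$).**

1. Set $U=P$. There are $11n$ time slots. In each of the first $10n$, an independent uniformly random page of $\mathcal V$ is activated. In slot $10n+i$, page $i$ is activated.
2. If the activated page $c$ is in $U$, it draws an independent radius $\rho$ and creates the *piece* $\{u\in U:d_U(c,u)\le\rho+R\}$ with *center* $c$.
3. The *core* $\{u\in U:d_U(c,u)\le\rho\}$ of this piece is then deleted from $U$.

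Every $v\in P$ lies in exactly one core. We call the corresponding piece its *home piece*. To measure progress, define for $u,v\in P$
$$
w_P(u,v)=\operatorname{Prob}\{\rho\ge d_P(u,v)\},\qquad \Phi_P(v)=\sum_{u\in P}w_P(u,v).
$$
We have $1\le\Phi_P(v)\le n$, and neither $w_P$ nor $\Phi_P$ increases when $P$ shrinks. Put $\eta=e^{-10}$.

**Lemma 2.** Algorithm 1 has the following properties.

(i) The pieces, in reverse order of creation, $R$-cover $P$.

(ii) The expected number of pieces containing a given $v\in P$ is at most $1+3\gamma$.

(iii) Let $B$ be the home piece of $v$ and $c$ its center. For every fixed $f:P\to[0,1]$,
$$
\mathbb E[\Phi_B(v)f(c)]\le\sum_{u\in P}w_P(u,v)f(u)+\eta\,\Phi_P(v).
$$

*Proof:* (i) Number the pieces in order of creation. Given a walk $v_0,\dots,v_\ell$ in $P$ with $\ell\le R$, let $k_s$ be the smallest number among the home pieces of $v_0,\dots,v_s$. This sequence is nonincreasing. When piece $k_s$ was created, all of $v_0,\dots,v_s$ were in $U$, and one of them was in its core. Thus $v_s$ belongs to that piece.

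(ii) Let $g=(1-\beta)^{-R}\le(1-\gamma)^{-1}\le1+2\gamma$. Consider a slot in which $v$ and the activated page $c$ are in $U$. Condition on the past and on $c$, and put $d=d_U(c,v)$.

If $d\le\bar\rho$, then $v$ enters the piece with probability at most $g(1-\beta)^d$. This is $g$ times the probability that it enters the core. If $d>\bar\rho$, it enters the piece with probability at most $g(1-\beta)^{\bar\rho}\le\gamma/(11n)$. Summing over the slots gives the bound $g+\gamma\le1+3\gamma$.

(iii) Fix one of the first $10n$ slots. Condition on the past and on the deletion of $v$ in that slot, and let $U$ be the set at the start of the slot. Then $c=u$ with probability $w_U(u,v)/\Phi_U(v)$. Since $\Phi_B(v)\le\Phi_U(v)$, the conditional expectation of $\Phi_B(v)f(c)$ is at most
$$
\sum_{u\in U}w_U(u,v)f(u)\le\sum_{u\in P}w_P(u,v)f(u).
$$
Page $v$ survives the first $10n$ slots with probability at most $(1-1/n)^{10n}\le\eta$. On that event we use $\Phi_B(v)f(c)\le\Phi_P(v)$. ∎

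### B. Grouping of Pages

A center $c$ can reach every page of its piece, but all short return paths may lie outside the piece. We therefore split the same set twice. If $c$ lies in a piece of the first split with center $t$, then $c$ has learned a path from $t$ to itself. Any page that can reach $t$ can then reach $c$.

**Algorithm 2 (Clustering).** The only *active set* of generation 0 is $\mathcal V$. Each active set $P$ is processed as follows, with fresh randomness in each step and generation.

1. Split $P$. Call the resulting pieces *trial pieces*.
2. Split $P$ again, independently.
3. For each piece $B$ of step 2, with center $c$, define its set $\Gamma_B$ of *gateways*. It consists of $c$ and of all $t\in B$ that are centers of trial pieces of $P$ containing $c$. Put
$$
Z_B=\{u\in B:d_B(u,\Gamma_B)\le D\},\qquad C_B=\{u\in B:d_B(u,\Gamma_B)\le D+R\}.
$$
The set $C_B$ becomes a *group*, with *leader* $c$.
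4. Split each $B\setminus Z_B$. The resulting pieces are the *children* of $P$, and are active in the next generation.

The list of groups for $P$ is defined recursively. Take the pieces $B$ of step 2 in reverse order of creation. For each, write $C_B$, followed by the lists for the pieces of $B\setminus Z_B$ in reverse order of creation. Since $c\in Z_B$, children are strictly smaller than $P$. There are thus at most $n$ generations.

A *route* is a directed walk stored as forwarding entries at the pages along it.

**Proposition 1.** Algorithm 2 can be carried out in the model of Section II-B with the following properties.

(i) The list $(C_1,\dots,C_N)$ for $\mathcal V$ is always an $R$-cover of $\mathcal V$.

(ii) The leader of each group $C$ knows $Q_{CC}$ and has routes of at most $3D$ links to and from every member. Each page knows which groups contain it or each of its in-neighbors, and the order of these groups.

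(iii) $\mathbb E\sum_h\operatorname{vol}(C_h)=O(|\mathcal E|\log n)$.

(iv) The expected number of messages is $O(D|\mathcal E|\log n)$.

The proof uses two lemmas. The first shows that the recursion makes progress, although no center measures the size of its piece.

**Lemma 3.** Fix an active set $P$ and $v\in P$. The expected number of children containing $v$ is at most $1+7\gamma$, and
$$
\mathbb E\sum_{\text{children }P'\ni v}\Phi_{P'}(v)\le0.92\,\Phi_P(v).
$$

*Proof:* Write $\Phi=\Phi_P(v)$, and let $\mu(u)=w_P(u,v)/\Phi$, a probability distribution on $P$. By monotonicity,
$$
\Phi_S(v)/\Phi\le\mu(S)\qquad\text{whenever }v\in S\subset P. \tag{4}
$$
Let $(t,B^\circ)$ and $(c,B)$ be the center and home piece of $v$ in steps 1 and 2, respectively. These pairs are independent and identically distributed.

If $v\notin Z_B$, let $(c^*,P^*)$ be the center and home piece of $v$ in the split of $B\setminus Z_B$, and set $\varphi=\Phi_{P^*}(v)/\Phi$. If $v\in Z_B$, set $\varphi=0$.

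By Lemma 2(ii), the expected number of children other than $P^*$ that contain $v$ is at most
$$
3\gamma(1+3\gamma)+3\gamma\le7\gamma\le0.07 .
$$
This proves the first assertion. Each such child has $\Phi_{P'}(v)\le\Phi$, so it remains to show $\mathbb E\varphi\le0.85$.

Put $a=\mathbb E\Phi_B(v)/\Phi$. Since $\mathbb E\varphi\le a$, we may assume $a>0.85$. Let $\delta=1-a+\eta$. For every fixed $S\subset P$, Lemma 2(iii) gives
$$
\operatorname{Prob}\{c\in S\}\le\mathbb E\Big[\frac{\Phi_B(v)}\Phi\mathbf 1\{c\in S\}\Big]+1-a\le\mu(S)+\delta. \tag{5}
$$
The same bound holds for $t$. By (4), $\mathbb E\mu(P\setminus B^\circ)\le1-a$. As $c$ is independent of $B^\circ$, (5) yields
$$
\operatorname{Prob}\{c\notin B^\circ\}\le2\delta. \tag{6}
$$

For $u\in B$, let $\mathcal N(u)=\{u'\in B:d_B(u,u')\le D\}$ and $\alpha(u)=\mu(\mathcal N(u))$. Define
$$
Y=\sum_{u\in B\setminus Z_B}\mu(u)\alpha(u)\le1 .
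$$
If $c\in B^\circ$ and $t\in\mathcal N(u)$, then $t$ is a gateway and $u\in Z_B$. Therefore
$$
Y\le\mathbf 1\{c\notin B^\circ\}+\sum_{u\in B}\mu(u)\alpha(u)\mathbf 1\{t\notin\mathcal N(u)\}.
$$
Since $t$ is independent of $B$, (5) and (6) give
$$
\mathbb EY\le2\delta+\mathbb E\sum_{u\in B}\mu(u)\alpha(u)\big(1-\alpha(u)+\delta\big)\le\tfrac14+3\delta. \tag{7}
$$

Finally, condition on steps 1–3 and suppose that $v\notin Z_B$. We have $P^*\subset\mathcal N(c^*)$, so (4) gives $\varphi\le\alpha(c^*)$. Thus $\varphi^2\le\Phi_{P^*}(v)\alpha(c^*)/\Phi$. Lemma 2(iii), applied to $B\setminus Z_B$ with $f=\alpha$, bounds the conditional expectation of this quantity by $Y+\eta$. With (7),
$$
(\mathbb E\varphi)^2\le\mathbb E\varphi^2\le\tfrac14+3\delta+\eta\le0.7+4\eta<0.85^2 .
$$
This completes the proof. ∎

The second lemma concerns the implementation and is proved in Appendix A.

**Lemma 4.** An active set $P$ can be processed within a fixed number of time steps, polynomial in $n$ and $D$, using $O(D\operatorname{vol}(P))$ messages in expectation. Afterward, each page knows which of the resulting sets contain it. The leader of each new group $C$ knows $Q_{CC}$ and has routes of at most $3D$ links to and from every member.

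*Proof of Proposition 1:* (i) The pair $(C_B,B\setminus Z_B)$ $R$-covers $B$. Indeed, a walk in $B$ of length at most $R$ lies in $C_B$ up to its last visit to $Z_B$, if there is one, and in $B\setminus Z_B$ for the rest. Now use Lemma 2(i), substitution of covers, and induction on $|P|$.

(ii)–(iv) Let $\nu_i(v)$ be the number of active sets of generation $i$ that contain $v$. Lemma 3 and $1\le\Phi_P(v)\le n$ imply
$$
\mathbb E\nu_i(v)\le\min\{(1+7\gamma)^i,\ n\cdot0.92^i\}.
$$
For $i\le\lceil9\log n\rceil$, the first term is at most $e^{0.7}$. From that index on, the second is at most 1 and decreases geometrically. Hence
$$
\sum_i\mathbb E\nu_i(v)=O(\log n),\qquad\sum_i(i+1)\mathbb E\nu_i(v)=O(\log^2n). \tag{8}
$$
The active sets therefore have expected total volume $O(|\mathcal E|\log n)$. Lemma 2(ii) now gives (iii). Processing each generation in parallel, Lemma 4 gives the leaders and routes within the bound (iv).

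It remains to communicate the order. Give each group $C_B$ a key, namely the slot numbers at which the nested pieces leading to $B$ were created. In generation $i$ the key has $2i+1$ entries, all known to every member. A key precedes its extensions, and otherwise the key with the larger entry at the first difference comes first. This is exactly the order of the list. Members announce their keys over their outgoing links. By (8), the expected cost is $O(|\mathcal E|\log^2n)$, which is within (iv). ∎

## IV. Clustering-Based Distributed Algorithm

### A. Group Updates with Few Messages

Sending all of $z_C$ to the leader may cost order $D$ messages per page, which would cancel the gain from a sweep. We instead send the leader only the values on a few links that break the long cycles.

Let $\sigma(S)$ be the number of pages in $S$ plus the number of links inside $S$, so that $\sigma(S)\le2\operatorname{vol}(S)$. Put $\lambda=6\log^2n$. The following form of directed ball growing is standard; see [18], [7]. Appendix B gives a proof.

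**Lemma 5.** For $S\subset\mathcal V$ and $\Delta\ge1$, there is a set $F$ of at most $\lambda\sigma(S)/\Delta$ links inside $S$ with the following property. After $F$ is removed from the subgraph induced by $S$, every strongly connected component is an induced subgraph of $\mathcal G$ of diameter at most $\Delta$.

**Proposition 2.** Let $C$ be a group from Proposition 1, and let $J=\lceil\sqrt{\log(3D)}\rceil$. After a preparation using $O(JD\operatorname{vol}(C))$ messages, each update of $C$ can be performed exactly with $O(4^J\operatorname{vol}(C)\log^2n)$ messages.

*Proof:* Put $K=2^J$ and $\Delta_j=\min\{K^j,3D\}$. Then $\Delta_0=1$, $\Delta_J=3D$, and $\Delta_j\le K\Delta_{j-1}$. Say that a set $S$ has *level $j$* if it has a leader that knows $Q_{SS}$ and has routes of at most $\Delta_j$ links to and from its members.

Suppose that the members hold the entries of a vector $r\ge0$. We construct a procedure that gives them the entries of $y=(I-Q_{SS})^{-1}r$ with at most $\kappa_j\sigma(S)$ messages. At level 0, the members send $r$ to the leader, which returns $y$. So we take $\kappa_0=2$.

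At level $j\ge1$, apply Lemma 5 with $\Delta=\Delta_{j-1}$. Give each component a leader and shortest routes, so that it has level $j-1$. Write $Q_{SS}=Q'+Q''$, where $Q''$ contains the entries for the links in $F$.

A *pass* applies $(I-Q')^{-1}$ to a vector by block substitution. The components run their own procedures in topological order, and one value is sent over each remaining link between components. Since $\kappa_{j-1}\ge1$, a pass costs at most $\kappa_{j-1}\sigma(S)$.

Let $H$ be the set of pages at which the links of $F$ start. Put $y'=(I-Q')^{-1}r$ and $W=(I-Q')^{-1}Q''$. Then $y=y'+Wy$, and the columns of $W$ outside $H$ vanish. Collecting the terms of the Neumann series by their number of factors $Q''$ gives
$$
(I-Q_{SS})^{-1}=\sum_{k\ge0}W^k(I-Q')^{-1}\ge\sum_{k\ge0}W^k.
$$
Thus $(I-W_{HH})^{-1}$ exists and is nonnegative, and
$$
y_H=(I-W_{HH})^{-1}y'_H,\qquad y=(I-Q')^{-1}(r+Q''y). \tag{9}
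$$

The procedure follows (9). A first pass computes $y'$. The pages in $H$ send $y'_H$ to the leader, receive $y_H$, and transmit the terms of $Q''y$ over $F$. A second pass computes $y$. The middle step costs at most $(2\Delta_j+1)|F|\le3K\lambda\sigma(S)$. We may therefore take $\kappa_j=2\kappa_{j-1}+3K\lambda$, which gives
$$
\kappa_J\le2^J(2+3K\lambda)=O(4^J\log^2n).
$$
Apply this with $S=C$ and $r=z_C$. Another $\operatorname{vol}(C)$ messages complete (2).

For the preparation, the leader of $C$ computes all the nested sets from $Q_{CC}$. At each level, it tells each page its set, the roles of its incident links inside $C$, and its next hop toward the leader of that set. It also sends each such leader its submatrix and its set $F$. The sets at one level are disjoint, so this is $O(\sigma(C))$ items per level, each traveling at most $3D$ links. Each new leader then builds its outgoing routes along a shortest-path tree. By the extension operation in Appendix A, this costs at most $3D$ messages per member. ∎

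### B. The Algorithm and Its Convergence

**Algorithm 3 (PageRank via Overlapping Groups).** An integer $T\ge1$ is given.

1. Run Algorithm 2 with $R=\lceil\sqrt T\rceil$.
2. Prepare every group as in Proposition 2.
3. Set $x=z=b$ and make $R$ sweeps through $(C_1,\dots,C_N)$.

Step 3 needs no clock. Each page handles, in the order of sweep number and key, the updates of the groups that contain it or one of its in-neighbors. It stores messages that belong to later updates, and it relays routed messages regardless of its own progress. The earliest unfinished update can always proceed. Hence, if every page acts infinitely often, the outcome is that of the sequential execution.

Our main result is the following.

**Theorem 1.** In the model of Section II-B, for every $\mathcal G,A,b,m$ as in Section II-A and every integer $T\ge1$, Algorithm 3 has the following properties.

(i) In every run, each state $x_i$ is nondecreasing and never exceeds $x_i^*$.

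(ii) Every run ends with $x\ge\sum_{s=0}^TQ^sb$, and hence with $\|x^*-x\|_1\le(1-m)^{T+1}$.

(iii) The expected total number of messages, including steps 1 and 2, is
$$
O\big(|\mathcal E|\sqrt T\;2^{\sqrt{2\log T}}\log^4n\big).
$$

In particular, for $\varepsilon\in(0,1)$, the choice $T=\lceil m^{-1}\ln(1/\varepsilon)\rceil$ gives error at most $\varepsilon$.

*Proof:* The groups form an $R$-cover by Proposition 1, and their updates are exact by Proposition 2. Since $R^2\ge T$ and $\|Q^sb\|_1=m(1-m)^s$, Lemma 1 gives (i) and (ii).

By the two propositions, steps 1 and 2 have expected cost
$$
O(JD|\mathcal E|\log n)=O(JR|\mathcal E|\log^3n).
$$
Each sweep has expected cost $O(4^J|\mathcal E|\log^3n)$. The total is thus $O(4^JR|\mathcal E|\log^3n)$.

We have $R\le2\sqrt T$ and $\log(3D)\le\frac12\log T+2\log\log n+O(1)$. Consequently,
$$
2J\le\sqrt{2\log T}+2\sqrt{2\log\log n}+O(1)\le\sqrt{2\log T}+\log\log n+O(1).
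$$
Hence $4^J=O(2^{\sqrt{2\log T}}\log n)$, which proves (iii). ∎

The vector in (ii) is the $T$th iterate of the synchronous algorithm of [20]. Theorem 1 reaches it with nearly the square root of the number of messages per link, up to the factor $\log^4n$. It keeps the monotonicity and the one-way communication of [20], and it requires neither strong connectivity nor a bound on the diameter. Randomness affects the cost but not the accuracy guarantee.

The gain does not rely on excessive precision in the states. All operations on state values are linear with nonnegative coefficients. Suppose that the coefficients are exact and that each of the $M$ transmitted state values is rounded down to $p$ significant bits. By induction over the messages, the result lies between $(1-2^{1-p})^Mx$ and $x$. So $p=O(\log(M/\varepsilon))$ suffices for an additional error of at most $\varepsilon$.

Theorem 1 bounds the total number of messages. It does not assert a reduction in time steps or in the load of the busiest link, nor a number of bits sublinear in $\log(1/\varepsilon)$. As in the clustering scheme of [20], the matrix of each group must be stored and processed, and our groups may be large.

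## V. An Example with a Lower Bound

We now show that a different choice of groups or schedule cannot improve the exponent $1/2$, as long as the data of each group are collected at one page.

Consider the ring of $n\ge3$ pages in which each page links to both neighbors with weight $1/2$, and let $b_i=m/n$. For any sequence of group updates starting from $x=z=b$, define its *charge* as the sum of the following two amounts.

- Each update of a group $C$ is charged $|C|$.
- Each distinct group $C$ is charged $\min_c\sum_{u\in C}d_{\mathcal V}(u,c)$ once.

Algorithm 3 sends at least this many messages.

**Proposition 3.** Let $1\le L<n$ be an integer. On the ring, every sequence of group updates that achieves
$$
\|x^*-x\|_1<\frac1n\Big(\frac{1-m}2\Big)^{2L^2+1}
$$
has charge at least $nL/4$. If all its groups are single pages, the charge is at least $nL^2$.

*Proof:* Put $\ell=2L^2$. By (3), the error equals $\mathbb E(1-m)^{\tau+1}$. The event $\{\tau\le\ell\}$ is determined by $X_0,\dots,X_\ell$, so its probability is either zero or at least $2^{-\ell}/n$. The assumed accuracy forces it to be zero. The sequence therefore $\ell$-covers the ring, with $h_s$ the first update after which $\tau>s$.

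Call a page $u$ *heavy* if some group contains the arc $\{u,\dots,u+L\}$. If $u$ is not heavy, consider the walk that goes from $u$ to $u+L$ and back $L$ times. Successive visits to $u$ must receive different indices $h_s$, since otherwise one group would contain the arc. So $u$ takes part in at least $L$ updates.

A heavy page lies in a group of $k\ge L+1$ pages. The sum of their distances to any page is at least $k(k-1)/4\ge kL/4$. Thus every page accounts for a charge of at least $L/4$.

If all groups are single pages, the walk alternating between $u$ and $u+1$ shows that each $u$ is updated at least $L^2$ times. ∎

Fix $m$, and let $n\to\infty$ with $2\log n\le\log(1/\varepsilon)\le n^2$. Proposition 3 shows that every rule for selecting single pages needs $\Omega(\log(1/\varepsilon))$ messages per link on the ring. Schemes that collect their groups need $\Omega(\sqrt{\log(1/\varepsilon)})$. Here the constants depend on $m$. When $\log(1/\varepsilon)$ grows faster than every power of $\log n$, Theorem 1 matches the latter exponent. This is a lower bound for the stated class, not for all distributed algorithms.

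## VI. Conclusion

We have shown that PageRank can be computed on every directed graph with an error that decays superexponentially in the expected number of messages per link, up to a polylogarithmic factor in the number of pages. The states approach PageRank from below, and all communication, including the clustering, follows outgoing links. It remains open whether the factor $2^{\sqrt{2\log T}}$ can be removed, and whether a similar saving is possible with little memory at every page.

## Appendix

### A. Proof of Lemma 4

Pieces and routes are named by the page that creates them and a serial number. The leaders build trees in both directions, as is usual in unidirectional networks [1].

*Forming a piece.* The center $c$ starts a breadth-first flood carrying $\rho$, which pages outside $U$ ignore. A page that joins the piece $B$ obtains an *address*, namely a path from $c$ to itself of at most $D$ links. It does so by appending itself to the address of one of the first senders it hears. It then announces its address and the weight of the link over each outgoing link.

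This costs $O(D\operatorname{vol}(B))$. The addresses form a tree inside $B$. Each member knows whether it is in the core, and knows its in-neighbors in $B$ with their addresses and link weights. By Lemma 2(ii), the pieces in steps 1, 2 and 4 have expected total volume $O(\operatorname{vol}(P))$.

*Extending a route.* Suppose that a page has a route of $\ell$ links to $u$ and knows a link $(u,u')$. It can create a route to $u'$ with $\ell+1$ messages. One packet follows the old route, copies its forwarding entries under a new name, and adds the last link.

*Connecting the gateways.* Let $B$ be a piece of step 2 with center $c$. For each trial piece of $P$ containing $c$, the center floods $B$ with its address in that trial piece. Each flood costs $O(D\operatorname{vol}(B))$. Conditional on step 2, the expected number of floods is at most $1+3\gamma$.

A gateway $t\ne c$, with trial piece $B_t^\circ$, thereby learns a path to $c$ of length at most $\min\{D,|B_t^\circ|\}$. It builds a route along this path by repeated extension, and sends its own address in $B$ over that route. This costs $O(D|B_t^\circ|)$. Conditional on step 1, the expected number of pieces $B$ containing $t$ is at most $1+3\gamma$. Hence the floods and gateway routes together cost $O(D\operatorname{vol}(P))$ in expectation.

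*Searching backward.* The center $c$ now has the addresses of all gateways and builds routes to them by extension. Throughout, it builds at most one route to each page of $B$, always along the address tree.

It then directs a backward breadth-first search in $B$ from $\Gamma_B$, to depth $D+R$. It asks each discovered page $j$ for its incoming links in $B$ and their weights. To add an undiscovered in-neighbor $u$ of $j$, it proceeds as follows.

1. It asks $j$ for the entries of the address of $u$, one at a time from the end, until it meets a page to which it already has a route. This happens at the latest at $c$.
2. It extends that route along the entries just received, until it reaches $u$.
3. It tells $u$ its depth in the search, and that $j$ is its next hop toward $c$.

Routes from $c$ have at most $D$ links. A route to $c$ takes at most $D+R$ links to a gateway and at most $D$ more, hence at most $3D$ in total.

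Apart from one query per discovered page, each address query leads to a new route. The search therefore uses $O(\operatorname{vol}(B))$ packets, each traveling $O(D)$ links. The discovered pages are exactly $C_B$, those of depth at most $D$ are exactly $Z_B$, and $c$ has learned $Q_{C_BC_B}$.

Different sets can be handled simultaneously, and each stage above ends within $O(n^2D)$ time steps. We allot each stage a fixed time of this order. A page of $B$ that has not been told a depth by then knows that it lies outside $C_B$. Adding the costs proves the lemma. ∎

### B. Proof of Lemma 5

Put $\xi=6\log n/\Delta$. If $\xi>1$, let $F$ consist of all links inside $S$ other than self-links. Assume now that $\xi\le1$. We divide $S$ recursively, measuring distances within the current subset $S'$.

Suppose that, for every page, both the outgoing and the incoming ball of radius $\lfloor\Delta/2\rfloor$ contain more than half of $S'$. Then every outgoing ball meets every incoming ball. So $S'$ has diameter at most $\Delta$, and we stop.

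Otherwise, choose a page and a direction for which this fails, and let $S_r$ be the corresponding ball of radius $r$. We have $1\le\sigma(S_r)\le n^3$ and
$$
(1+\xi)^{\lfloor\Delta/2\rfloor+1}>2^{\xi\Delta/2}=n^3 .
$$
Hence some $r\le\lfloor\Delta/2\rfloor$ satisfies $\sigma(S_{r+1})\le(1+\xi)\sigma(S_r)$.

Add to $F$ the links inside $S'$ that leave $S_r$, for outgoing balls, or that enter $S_r$, for incoming balls. They lie inside $S_{r+1}$ but not inside $S_r$, so there are at most $\xi\sigma(S_r)$ of them. No remaining cycle in $S'$ meets both $S_r$ and $S'\setminus S_r$. Continue with these two sets.

The final subsets are the strongly connected components after the removal of $F$, and no link inside one of them is removed. At each division, charge $\xi$ to every page and link inside $S_r$. Since $|S_r|\le|S'|/2$, each is charged at most $\log n$ times. Thus $|F|\le\xi\sigma(S)\log n=\lambda\sigma(S)/\Delta$. ∎
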